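\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\cc}{\mathsf c}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Estimation in the group action channel with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the group action channel a signal is moved by a hidden group element, projected, and observed in Gaussian noise of variance $\sigma^2$. For independent group elements, the sample complexity at high noise is $\sigma^{2\bar d}$, where $\bar d$ is the moment order cutoff. We prove this law without independence, with autocorrelations in place of moments, and find the exact limiting error probability between two candidates. The hidden field need only be stationary and satisfy a uniform Poincar\'e inequality after Gaussian smoothing, as uniformly ergodic Markov chains do. The law follows from a theorem on arbitrary random vectors with smoothed Poincar\'e constant at most $c$ and dimension polynomial in $\sigma^2/c$: as $\sigma^2/c\to\infty$, the total variation distance between their noisy versions is an explicit function of their first few cumulants. As a consequence, well-separated multi-target detection with short-memory locations has sample complexity exactly $\sigma^6$. We also show that, for a finite group without projection, generic Markov dependence brings the cutoff down to at most three for all signals.
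\end{abstract}

\begin{IEEEkeywords}
Multi-reference alignment, multi-target detection, cryo-EM, Poincar\'e inequality.
\end{IEEEkeywords}

\section{Introduction}

The \emph{group action channel} returns $N$ noisy views of a signal $x\in\R^L$,
\begin{equation}\label{eq:channel}
Y_t=PG_tx+\sigma Z_t\in\R^K,\qquad t\in Q_N .
\end{equation}
Here $Q_N\subset\Z^q$ is a cube with $N$ sites, $P$ is a known matrix, and the $Z_t$ are independent standard Gaussian vectors. The hidden elements $G_t$ belong to a compact group $\Theta\subset O(L)$ and are independent of the noise. The task is to estimate the orbit of $x$. For i.i.d.\ $G_t$, Abbe, Pereira and Singer \cite{APS} showed that the sample complexity at high noise is $\sigma^{2\bar d}$, where $\bar d$ is the number of moments needed to determine the orbit. See also \cite{BNR,BBK,Fan}. We ask what happens when $(G_t)$ is a stationary process or field, with a possibly unknown law $\theta$.

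Dependence is present in the raw data of cryo-electron microscopy (cryo-EM). A micrograph is one large image, in which the particles exclude each other and neighboring patches share particles. It can be cut into independent views only when the particles can be located. Multi-target detection (MTD) \cite{MTD} estimates the signal from autocorrelations of the whole micrograph instead. Abraham, Balanov, Bendory and Esteve-Yag\"ue \cite{ABBE} recast MTD as multi-reference alignment with Markov or hard-core group elements, and carried convergence rates of estimators over from the i.i.d.\ model.

Lower bounds are harder, since an estimator might exploit the dependence. The bound of \cite{APS} rests on the product formula for the $\chi^2$ divergence. Treating the whole data set as one observation in the moment bounds of \cite{BNR} requires $N\lesssim\sigma^2$, far below the range of interest. The MTD bounds of \cite{BKB} come from reductions to independent samples. Revealing the locations in this way gives only $\sigma^2$ when the copies of the signal are not rotated.

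We prove a substitute for the product formula that uses no product, Markov or spatial structure (Theorem \ref{thm:general}). It gives matching bounds for channels with short memory, with the exact constant for two candidates (Theorem \ref{thm:main}). We then show that memory can change the exponent drastically (Theorem \ref{thm:markov}). For cyclic shifts of length $L\ge5$, the worst-case sample complexity falls from at least $\sigma^{L}$ to exactly $\sigma^6$ under generic Markov dependence.

High-noise expansions are known in fixed dimension \cite{CN}, and there are results for particular dependent models, such as hidden Markov chains \cite{HM} and permutation mixtures \cite{HN}. The closest precedent for Theorem \ref{thm:general} is the work of Fathi \cite{Fathi}, who iterates a Poincar\'e inequality to compare a measure with a Gaussian sharing its first moments. Here neither measure need be close to a Gaussian, even after the noise is added.

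\section{The Main Result}

Throughout, $Z$ is a standard Gaussian vector independent of the signal, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. The Poincar\'e constant $C_P(S)$ of a random vector $S$ is the least $c$ such that $\Var f(S)\le c\,\E\|\nabla f(S)\|^2$ for all smooth, compactly supported $f$. It is infinite for nonconstant discrete vectors, so we smooth first.

\begin{defn}
The \emph{smoothed Poincar\'e constant} of $S$ is $\cc(S)=\inf_{s\ge0}C_P(S+sZ)$. A stationary field $(S_t)_{t\in\Z^q}$ has \emph{short memory} if $\sup_N\cc\big((S_t)_{t\in Q_N}\big)<\infty$.
\end{defn}

Proposition \ref{prop:coupling} below gives many examples. The property is preserved by linear maps, because
\begin{equation}\label{eq:linear}
\cc(AS)\le2\|A\|_{\op}^2\,\cc(S).
\end{equation}

\begin{defn}
A \emph{short-memory model} is a family of stationary $\R^K$-valued fields $S^\omega$, indexed by a compact metric space $\A$, with a continuous pseudometric $\rho\not\equiv0$ on $\A$. We require that the law of $S^\omega$ is weakly continuous in $\omega$, and that $\|S^\omega_t\|$ and $\cc\big((S^\omega_t)_{t\in Q_N}\big)$ are bounded uniformly in $\omega$, $t$ and $N$. One observes $Y_t=S^\omega_t+\sigma Z_t$ for $t\in Q_N$. The minimax error is
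\[
\MSE^*=\inf_{\hat\omega}\sup_{\omega\in\A}\E\,\rho(\hat\omega,\omega)^2 .
\]
\end{defn}

For the channel \eqref{eq:channel}, take $\omega=(x,\theta)$, $S_t=PG_tx$ and $\rho=\min_{g\in\Theta}\|g\tilde x-x\|$. By \eqref{eq:linear}, it is enough that the matrix-valued field $(G_t)$ has short memory, uniformly in $\theta$. The set $\A$ encodes any prior knowledge about $x$ and $\theta$.

The \emph{autocorrelation} of order $k$ is
\[
M^k_\omega(t_2,\dots,t_k)=\E\big[S^\omega_0\otimes S^\omega_{t_2}\otimes\dots\otimes S^\omega_{t_k}\big],
\]
where the lags may coincide. Set
\[
\K^k_{\omega,\tilde\omega}=\frac1{k!}\sum_{t_2,\dots,t_k\in\Z^q}\big\|M^k_{\tilde\omega}(t_2,\dots,t_k)-M^k_\omega(t_2,\dots,t_k)\big\|^2,
\qquad d_{\omega,\tilde\omega}=\inf\{k:\K^k_{\omega,\tilde\omega}>0\}.
\]
The \emph{cutoff} of the model is $\bar d=\sup\{d_{\omega,\tilde\omega}:\rho(\omega,\tilde\omega)>0\}$. As in \cite{APS}, we write $\lambda^k_N=N/\sigma^{2k}$.

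\begin{thm}\label{thm:main}
Fix a short-memory model and let $N,\sigma\to\infty$.

(a) If $d=d_{\omega,\tilde\omega}$ is finite, then so is $\K^d_{\omega,\tilde\omega}$. The least probability of error in deciding between $\omega$ and $\tilde\omega$, with equal priors, is
\begin{equation}\label{eq:error}
\Phi\Big(-\tfrac12\sqrt{\lambda^d_N\,\K^d_{\omega,\tilde\omega}}\Big)+o(1).
\end{equation}

(b) If $\bar d<\infty$, then $\MSE^*\to0$ if and only if $\lambda_N^{\bar d}\to\infty$. If $\bar d=\infty$, then $\MSE^*$ stays bounded away from zero whenever $N$ is at most polynomial in $\sigma$.
\end{thm}

Between two candidates the best rule is maximum likelihood. For large fixed $\lambda$, its limiting error \eqref{eq:error} has exponent $\lambda\K/8$, to be compared with the exponent $\lambda\K$ in the Chapman--Robbins bound of \cite{APS}.

Some restriction on the memory is needed. If $P=I$ and all $G_t$ equal one uniform element, the cutoff is that of the i.i.d.\ channel, yet averaging succeeds once $N\gg\sigma^2$.

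\subsection{Arbitrary random vectors}

Let $\kappa_j(S)$ denote the $j$-th cumulant tensor of $S$. Theorem \ref{thm:main} is derived from the following statement, in which the entire data set is a single vector.

\begin{thm}\label{thm:general}
Fix $d,r\ge1$. Consider a sequence of problems, each given by $n$, $\sigma$, $c>0$ and random vectors $S^0,\dots,S^r$ in $\R^n$ with $\cc(S^a)\le c$. Assume that
\begin{equation}\label{eq:regime}
n\,(c/\sigma^2)^{d+1}\to0 .
\end{equation}
Let $f_a$ be the density of $S^a+\sigma Z$, and let
\[
h^a=\Big(\frac{\kappa_j(S^a)-\kappa_j(S^0)}{\sigma^j\sqrt{j!}}\Big)_{j=1}^d .
\]

(a) If $\langle h^a,h^b\rangle\to\Sigma_{ab}\in\R$ for $1\le a,b\le r$, then under $f_0$ the vector $(\log f_a/f_0)_{a=1}^r$ converges in law to a Gaussian with mean $(-\Sigma_{aa}/2)_a$ and covariance $\Sigma$.

(b) With no assumption on $h^1$, the total variation distance satisfies
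\[
\mathrm{TV}(f_0,f_1)=2\Phi(\|h^1\|/2)-1+o(1).
\]

(c) If $\|h^1\|$ is bounded, then thresholding a polynomial of degree at most $d$ attains the least probability of error between $f_0$ and $f_1$, up to $o(1)$.
\end{thm}

By (a), the data are asymptotically equivalent to one observation of $h^a$ in standard Gaussian noise. Condition \eqref{eq:regime} holds for some $d$ whenever $\sigma^2/c\to\infty$ and $n$ is polynomial in $\sigma^2/c$. The condition is sharp: i.i.d.\ bounded coordinates whose moments first differ at order $d+1$ have $h^1=0$, but can be told apart better than by chance when $n\asymp\sigma^{2d+2}$.

The theorem also applies to all isotropic log-concave vectors with $\sigma=n^\varepsilon$ and $2\varepsilon(d+1)>1$, since these have $C_P=O(\log n)$ \cite{Klartag}.

\subsection{Fields with short memory}

\begin{prop}\label{prop:coupling}
Let $Q\subset\Z^q$ be finite and totally ordered. Let $(U_t)_{t\in Q}$ take values in a Polish space, and let $V_t=\varphi(U_t)$ be vectors of norm at most one. Suppose that, for each $t$ and any two possible values of $U_{\le t}$ that differ only at $t$, the two conditional laws of $U$ have a coupling with the following property. The two copies disagree at no more than $\tau$ sites, all within distance $\tau$ of $t$, where $\E e^{\alpha\tau}\le\beta$ and $\alpha>0$. Then $C_P(V+sZ)\le c$, with $s$ and $c$ depending only on $\alpha$, $\beta$ and $q$.
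\end{prop}

This covers bounded functions of any uniformly ergodic Markov chain, because two copies of the chain can be merged after a time with a uniform geometric tail.

It also covers the hard-core field $\eta\in\{0,1\}^{\Z^q}$, in which occupied sites are at sup-distance more than $\ell$ and each has weight $z$, provided $z(2\ell+1)^q<1$. Indeed, in finite volume the coupling of van den Berg and Maes \cite{BM} confines the disagreement to the cluster of $t$ in a site percolation of density $z/(1+z)$ on the exclusion graph. This cluster is dominated by a subcritical branching process. The resulting Poincar\'e inequality passes to marginals and to the infinite-volume limit.

The occupied sites may carry i.i.d.\ rotations. By \eqref{eq:linear}, Theorem \ref{thm:main} then applies to micrographs formed by placing the image $PG_ux$ at each occupied site $u$.

\subsection{Memory lowers the cutoff}

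For i.i.d.\ group elements the cutoff can be arbitrarily large. Under generic Markov dependence, four orders already determine the whole set $P\Theta x$ of clean observations. Here $q=1$ and all chains are stationary.

\begin{thm}\label{thm:markov}
(a) Let $\Theta$ be finite, and consider Markov chains on $\Theta$ with positive transition matrices. For every $P$ and $x$ there is an open set $\mathcal U$ of such matrices, of full measure, with the following property. If $\Pi\in\mathcal U$, and $(\tilde x,\tilde\Pi)$ has the same autocorrelations as $(x,\Pi)$ up to order three, then $P\Theta\tilde x=P\Theta x$.

(b) If moreover $P=I$, one set $\mathcal U$ serves for all $x$. Hence $\bar d\le3$ for every model with compact $\A\subset\R^L\times\mathcal U$, and $N/\sigma^6\to\infty$ suffices.

(c) Let $\Theta$ be any compact subgroup of $O(L)$. Consider the reversible chains for which $(G_0,G_1)$ has a continuous, positive, symmetric density $J$ with respect to Haar measure. For every $P$ and $x$, and all $J$ in a residual set for the uniform norm, the autocorrelations up to order four determine $P\Theta x$ among all signals and all such chains.
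\end{thm}

The transition law is unknown in these statements, but the estimator does know that the process is Markov.

\subsection{Examples}

\noindent\textit{1) Multi-target detection.} Let $L\ge2$, and let $x$ range over the unit ball of real signals supported in $\{0,\dots,L-1\}^q$. Let $\eta$ be a stationary $\{0,1\}$-valued field with short memory, known law and $\E\eta_0>0$. Assume its occupied sites are at sup-distance at least $2L-1$. Take $S=x*\eta$, and let $\rho$ be the Euclidean distance modulo translation. We claim that
\[
\MSE^*\to0\quad\Longleftrightarrow\quad N/\sigma^6\to\infty .
\]
Sufficiency of third-order autocorrelations goes back to \cite{MTD}. To our knowledge the converse is new.

The first two autocorrelations of $S$ depend on $x$ only through $\sum_ux_u$ and the sums $\sum_ux_ux_{u+t}$. These do not change when $x$ is reflected through the center of its box, so $\bar d\ge3$.

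Next let $a(t,t')=\sum_ux_ux_{u+t}x_{u+t'}$. It vanishes unless $\{0,t,t'\}$ has sup-diameter less than $L$, and in that case separation gives $M^3(t,t')=a(t,t')\,\E\eta_0$. For $x\ne0$, let $u$ and $u+\ell$ be the lexicographically first and last points of the support. Then $\ell$ is the largest $t$ with $a(t,\cdot)\not\equiv0$, and
\[
a(\ell,t')=x_ux_{u+\ell}\,x_{u+t'},\qquad a(\ell,0)\,a(\ell,\ell)=(x_ux_{u+\ell})^3 .
\]
So $a$ determines $x$ up to translation. Hence $\bar d=3$, and Theorem \ref{thm:main} gives the claim.

\smallskip
\noindent\textit{2) Multi-reference alignment.} Let $\Theta=\Z_L$ act by cyclic shifts, with $L\ge5$, $P=I$ and $\|x\|\le1$. Consider $x^\varphi_k=L^{-1/2}\cos(2\pi k/L+\varphi)$ and a positive distribution $\mu$ on $\Z_L$. With a suitable sign convention for Fourier coefficients, the one-site moments up to order $k$ depend only on $e^{il\varphi}\hat\mu(l)$ for $|l|\le k$.

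For small $\varphi>0$, multiplying $\hat\mu(l)$ by $e^{-il\varphi}$ for $|l|<L/2$ gives a distribution $\tilde\mu$ near $\mu$. The pairs $(x^0,\mu)$ and $(x^\varphi,\tilde\mu)$ have different orbits and equal moments at all orders below $L/2$. Thus for i.i.d.\ shifts whose law ranges over a neighborhood of $\mu$, we need $N/\sigma^L\to\infty$.

Now let the shifts be Markov, with $\Pi$ ranging over a compact subset of $\mathcal U$ with nonempty interior. Then $\bar d\le3$, and equality holds. To see this, take an interior $\Pi$ with stationary law $\mu$, and put $v(g)=gx^0$ and $\tilde v(g)=gx^\varphi$. The functions $\one,v_1,\dots,v_L$ have the same Gram matrix in $L^2(\mu)$ as $\one,\tilde v_1,\dots,\tilde v_L$ in $L^2(\tilde\mu)$. Gram--Schmidt gives an isometry $T$ between these spaces with $T\one=\one$, $Tv_i=\tilde v_i$, and $T\to I$ as $\varphi\to0$.

For small $\varphi$, the matrix $\tilde\Pi=T\Pi T^{-1}$ is therefore an admissible transition matrix, with stationary law $\tilde\mu$. The pair $(x^\varphi,\tilde\Pi)$ has the same mean and the same second autocorrelations $\langle v_i,\Pi^tv_j\rangle_\mu$ as $(x^0,\Pi)$. So the sample complexity is exactly $\sigma^6$.

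\section{Proof Techniques}

Expanding the likelihood in powers of $1/\sigma$ is not useful here, because the total signal energy far exceeds $\sigma^2$. We work with the score, the gradient of the log-density. Section \ref{sec:appell} collects dimension-free bounds on polynomials and cumulants. Section \ref{sec:score} shows that the score is very close to a polynomial, and Section \ref{sec:compare} computes how this polynomial depends on the cumulants. Section \ref{sec:lr} integrates the difference of two scores over the noise level, proving Theorem \ref{thm:general}. The remaining sections prove the other statements.

We use the following standard facts \cite{BGL}. A finite Poincar\'e constant implies exponential tails, and the inequality extends to smooth $f$ with $f$ and $\nabla f$ square integrable. Moreover $C_P(Z)=1$, $C_P(AS)\le\|A\|_{\op}^2C_P(S)$, and $C_P$ is subadditive over independent sums.

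Testing on a linear function gives $s^2\le C_P(S+sZ)$. Adding an independent Gaussian of covariance $s^2(\|A\|_{\op}^2I-AA^T)$ to $A(S+sZ)$ now proves \eqref{eq:linear}. In the same way, for $c>0$,
\begin{equation}\label{eq:smooth}
\cc(S)\le c\quad\Longrightarrow\quad C_P\big(S+\sqrt{2c}\,Z\big)\le4c .
\end{equation}

In Sections \ref{sec:appell}--\ref{sec:lr}, constants $C$ depend only on the orders of the tensors involved, and never on the dimension $n$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random tensor.

\subsection{Appell polynomials and cumulants}\label{sec:appell}

A \emph{flattening} of a tensor is a matrix obtained by splitting its indices into two nonempty groups. Let $\|T\|_{\op}$ be the largest operator norm of a flattening of $T$. We write $T\circ U$ for a contraction of $T$ with $U$ along at least one pair of indices, and $T[U]$ for the contraction of all indices of $U$ with the last indices of $T$.

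\begin{lem}\label{lem:contract}
If $T$ keeps a free index in $T\circ U$, then $\|T\circ U\|\le\|T\|_{\op}\|U\|$. If both tensors keep one, then $\|T\circ U\|_{\op}\le\|T\|_{\op}\|U\|_{\op}$.
\end{lem}
\begin{proof}
The first claim is the usual bound on the Frobenius norm of a matrix product. For the second, split the free indices into nonempty sets of inputs and outputs. After possibly exchanging $T$ and $U$, we may assume that $T$ has an input and $U$ has an output. The flattening is then a composition of two maps, each tensored with an identity. First $T$ sends its inputs to its other indices. Then $U$ sends its inputs and the contracted indices to its outputs.
\end{proof}

For a random vector $V$ with exponential tails, the Appell tensors $A^V_j$ are the symmetric tensors defined by
\[
\frac{e^{\langle\xi,y\rangle}}{\E e^{\langle\xi,V\rangle}}=\sum_{j\ge0}\frac1{j!}\langle A^V_j(y),\xi^{\otimes j}\rangle .
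\]
The entries of $A_0^V,\dots,A_m^V$ span the polynomials of degree at most $m$. For $j\ge1$ and symmetric $T$, we have $\E A^V_j(V)=0$ and $\nabla\langle T,A_j^V\rangle=jT[A^V_{j-1}]$. The tensors $H_j=A^Z_j$ are the Hermite tensors. They are orthogonal for different $j$, and $\E\langle T,H_j(Z)\rangle^2=j!\|T\|^2$.

Comparing coefficients of generating functions gives three classical identities (see \cite{GS}). Let $T$ be symmetric in its last $j$ indices. If $Y=X+Z$, then
\begin{equation}\label{eq:sum}
T[A^Y_j(Y)]=\sum_{i=0}^j\binom ji\,T\big[A^X_i(X)\otimes H_{j-i}(Z)\big].
\end{equation}
For any two vectors $V$ and $\tilde V$,
\begin{equation}\label{eq:change}
T[A^{\tilde V}_j]=\sum_{i=0}^j\binom ji\,T\big[E_i\otimes A^V_{j-i}\big],\qquad
E_i=\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}\big(\kappa_{|B|}(V)-\kappa_{|B|}(\tilde V)\big),
\end{equation}
where $\mathcal P$ runs over all partitions of $i$ indices and $E_0=1$. Finally, for $a,b\ge1$,
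\begin{equation}\label{eq:diagram}
\E\big[A^V_a(V)\otimes A^V_b(V)\big]=\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}\kappa_{|B|}(V).
\end{equation}
Here $\mathcal P$ runs over the partitions of $a+b$ indices in which every block meets both the first $a$ and the last $b$ indices. Indeed, the generating function of the left side is $\exp(\mathcal C(\xi+\zeta)-\mathcal C(\xi)-\mathcal C(\zeta))$, where $\mathcal C$ is the cumulant generating function of $V$.

\begin{lem}\label{lem:appell}
Let $C_P(X)\le\gamma^2$ and $Y=X+Z$. Let $T$ be symmetric in its last $j$ indices.

(a) $\|T[A^X_j(X)]\|_2\le j!\,\gamma^j\|T\|$.

(b) If $\gamma\le1$, then $\|T[A^Y_j(Y)]-T[H_j(Z)]\|_2\le C\gamma\|T\|$. In particular $\|T[A^Y_j(Y)]\|_2\le C\|T\|$.

(c) For $j\ge2$, $\|\kappa_j(X)\|_{\op}\le C\gamma^j$. In particular $\|\kappa_j(X)\|^2\le Cn\gamma^{2j}$.
\end{lem}
\begin{proof}
For $j\ge1$ the entries of $T[A_j^X(X)]$ are centered. The Poincar\'e inequality gives $\|T[A^X_j(X)]\|_2\le\gamma j\|T[A^X_{j-1}(X)]\|_2$, and (a) follows by induction. For (b), bound each term of \eqref{eq:sum} with $i\ge1$ by integrating first in $Z$ and then using (a).

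For (c), write $j=a+b$ and view \eqref{eq:diagram}, with $V=X$, as an identity between $n^a\times n^b$ matrices. By (a), the left side has operator norm at most $a!\,b!\,\gamma^j$. A partition with several blocks gives a Kronecker product of flattenings of lower cumulants, which has norm at most $C\gamma^j$ by induction. The remaining term is the flattening of $\kappa_j(X)$. The last claim holds because the flattening with $a=1$ has rank at most $n$.
\end{proof}

\subsection{The score is nearly a polynomial}\label{sec:score}

Let $p$ be the density of $Y=X+Z$, so that $\nabla\log p(Y)=-\E[Z\mid Y]$. Fix $m\ge1$. Let $\psi$ be the coordinatewise projection of $\nabla\log p$, in $L^2(p)$, onto the polynomials of degree at most $m$. This is the population version of score matching \cite{Hyv}.

\begin{lem}\label{lem:score}
If $C_P(X)\le\gamma^2\le1$, then $\E\|\nabla\log p(Y)-\psi(Y)\|^2\le Cn\gamma^{2m}$.
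\end{lem}
\begin{proof}
Let $f\in L^2(p)$ have norm one and be orthogonal to all polynomials of degree at most $m$. By duality, it suffices to show that $|\E[f(Y)Z_i]|\le C\gamma^m$ for each $i$.

Put $F_j(x)=\E[f(x+Z)H_j(Z)]$. There is a point $x_0$ with $\E f(x_0+Z)^2<\infty$. Writing the law of $x+Z$ as an exponential tilt of that of $x_0+Z$ shows that $F_0$ is smooth on $\R^n$ and that $F_j=\nabla^jF_0$. Bessel's inequality gives $\|F_j(x)\|^2\le j!\,\E f(x+Z)^2$. Hence
\[
a_j:=\|F_j(X)\|_2\le\sqrt{j!}\,.
\]
For $j\le m$ and symmetric $T$ of order $j$, orthogonality and \eqref{eq:sum} give
\[
0=\langle T,\E F_j(X)\rangle+\sum_{i=1}^j\binom ji\,\E\big\langle T[A^X_i(X)],F_{j-i}(X)\big\rangle .
\]
Take $T=\E F_j(X)$. Lemma \ref{lem:appell}(a) yields $\|\E F_j(X)\|\le C\gamma\sum_{l<j}a_l$. The Poincar\'e inequality, applied to each entry of $F_j$, yields
\[
a_j\le\|\E F_j(X)\|+\gamma a_{j+1}.
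\]
Thus $b_j=\max_{l\le j}a_l$ satisfies $b_j\le C\gamma b_{j+1}$ for $j\le m$. It follows that
\[
|\E[f(Y)Z_i]|\le a_1\le(C\gamma)^m\sqrt{(m+1)!}\,.\qedhere
\]
\end{proof}

\subsection{Comparing two scores}\label{sec:compare}

Each score has norm of order $\sqrt n$, and we need their difference to within $o(1)$. The next estimate has no factor of $n$.

\begin{lem}\label{lem:compare}
Let $X$ and $\tilde X$ have Poincar\'e constants at most $\gamma^2$, where $\gamma$ is small enough in terms of $m$. Let $\psi$ and $\tilde\psi$ be the projected scores of $Y=X+Z$ and $\tilde Y=\tilde X+Z$. Put $\Delta_j=\kappa_j(\tilde X)-\kappa_j(X)$ and $\delta=\max_{j\le2m}\|\Delta_j\|$. Then
\[
\Big\|\tilde\psi(Y)-\psi(Y)-\sum_{b=0}^{m}\frac1{b!}\Delta_{b+1}[H_b(Z)]\Big\|_2\le C\gamma\delta(1+\delta)^m .
\]
\end{lem}
\begin{proof}
\emph{The normal equations.} The score has mean zero, so
\[
\psi=-\sum_{b=1}^m\frac1{b!}W_b[A^Y_b],
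\]
where $W_b$ has order $b+1$ and is symmetric in its last $b$ indices. For a polynomial $g$, integration by parts gives $\E[g(Y)\nabla\log p(Y)]=-\E\nabla g(Y)$. Taking for $g$ the entries of $A_a^Y$, $1\le a\le m$, we get
\[
\Gamma W=W^\circ:=(I,0,\dots,0),\qquad
(\Gamma W)_a=\sum_{b=1}^m\frac1{b!}\,\E\big[W_b[A^Y_b(Y)]\otimes A^Y_a(Y)\big].
\]
Define $\tilde W$ and $\tilde\Gamma$ in the same way. We use two norms on such sequences, $\max_b\|W_b\|$ and $\max_b\|W_b\|_{\op}$, again written $\|W\|$ and $\|W\|_{\op}$.

\emph{Inverting $\Gamma$.} By \eqref{eq:diagram}, $(\Gamma W)_a$ is a sum of boundedly many terms, each obtained from some $W_b$ by attaching cumulants of $Y$ one at a time. Every attached cumulant has at least one contracted index and at least one free index. The first index of $W_b$ always stays free. So Lemma \ref{lem:contract} applies at every step.

We have $\kappa_2(Y)=I+\kappa_2(X)$ and $\kappa_j(Y)=\kappa_j(X)$ for $j\ge3$. The terms in which every block carries $I$ require $a=b$, and they add up to $W_a$. Every other term contains a cumulant of $X$ of order at least two. By Lemmas \ref{lem:contract} and \ref{lem:appell}(c), $\Gamma-\mathrm{Id}$ has norm at most $C\gamma^2$ with respect to both norms. A Neumann series gives the same bound for $\Gamma^{-1}-\mathrm{Id}$, and likewise for $\tilde\Gamma^{-1}-\mathrm{Id}$. Since $\|W^\circ\|_{\op}=1$,
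\begin{equation}\label{eq:Wop}
\|\tilde W-W^\circ\|_{\op}\le C\gamma^2 .
\end{equation}

\emph{The difference of the coefficients.} Telescope the products in $\tilde\Gamma-\Gamma$, so that in each term exactly one block carries some $\Delta_j$ with $j\le2m$. Attach that block first, and use the first claim of Lemma \ref{lem:contract} at every step. This gives
\[
\|(\tilde\Gamma-\Gamma)U\|\le C\delta\|U\|_{\op}\quad\text{for every sequence }U .
\]
When $b=1$ only the one-block partition occurs, so $((\tilde\Gamma-\Gamma)W^\circ)_a=\Delta_{a+1}$. The identity $W-\tilde W=\Gamma^{-1}(\tilde\Gamma-\Gamma)\tilde W$ and \eqref{eq:Wop} now show that
\begin{equation}\label{eq:Wdiff}
\|W_b-\tilde W_b-\Delta_{b+1}\|\le C\gamma^2\delta,\qquad1\le b\le m .
\end{equation}

\emph{The change of basis.} Use \eqref{eq:change} to write $\tilde\psi$ in terms of the $A^Y_b$. Here $E_1=-\Delta_1$, and $\|E_i\|\le C\delta(1+\delta)^m$ for $1\le i\le m$. In the terms with $i\ge1$, split $\tilde W=W^\circ+(\tilde W-W^\circ)$. The first part contributes exactly $\Delta_1$. By \eqref{eq:Wop} and Lemmas \ref{lem:contract} and \ref{lem:appell}(b), the second has $L^2(p)$ norm at most $C\gamma^2\delta(1+\delta)^m$. Up to this error,
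\[
\tilde\psi-\psi=\Delta_1+\sum_{b=1}^m\frac1{b!}(W_b-\tilde W_b)[A^Y_b].
\]
The lemma follows from \eqref{eq:Wdiff} and Lemma \ref{lem:appell}(b).
\end{proof}

\subsection{From scores to likelihood ratios}\label{sec:lr}

We now prove Theorem \ref{thm:general}. Move part of the noise into the signal by setting
\[
X^a=\frac{S^a+\sqrt{2c}\,Z'}{\sqrt{\sigma^2-2c}},\qquad\gamma^2=\frac{4c}{\sigma^2-2c},
\]
where $Z'$ is another independent standard Gaussian. The rescaled observation is $Y^a=X^a+Z$, and we keep the name $f_a$ for its density. By \eqref{eq:smooth} and \eqref{eq:regime}, $C_P(X^a)\le\gamma^2$ and $n\gamma^{2d+2}\to0$. Take $m=d+1$ and put $\Delta^a_j=\kappa_j(X^a)-\kappa_j(X^0)$.

\emph{Proof of (a).} The added Gaussian cancels in $\Delta_j^a$, and $\sigma^2-2c\sim\sigma^2$. Hence $\|\Delta_j^a\|$ is bounded for $j\le d$, and
\begin{equation}\label{eq:gram}
\sum_{j\le d}\frac1{j!}\langle\Delta^a_j,\Delta^b_j\rangle\to\Sigma_{ab}.
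\end{equation}
For $d<j\le2m$, Lemma \ref{lem:appell}(c) gives $\|\Delta^a_j\|\to0$.

Under hypothesis $a$, with expectation $\E_a$, let $\xi_t=tX^a+w_t$ for $0\le t\le1$, where $w$ is an independent Brownian motion. Then $\xi_1$ has the law of $Y^a$. Up to time $t$, the density of the path with respect to Wiener measure is $u_a(t,\xi_t)$, where
\[
u_a(t,\xi)=\E\exp\big(\langle\xi,X^a\rangle-t\|X^a\|^2/2\big).
\]
Put $\Lambda^a_t=(u_a/u_0)(t,\xi_t)$ and $D^a_t=\nabla\log(u_a/u_0)(t,\xi_t)$. Then $\Lambda_1^a=(f_a/f_0)(\xi_1)$. Under hypothesis $0$, the innovation $\bar w_t=\xi_t-\int_0^t\nabla\log u_0(s,\xi_s)\,ds$ is a Brownian motion in the filtration of $\xi$ \cite[Ch.~7]{LS}. It\^o's formula gives the classical representation
\begin{equation}\label{eq:ito}
\log\Lambda^a_t=\int_0^t\langle D^a_s,d\bar w_s\rangle-\frac12\int_0^t\|D^a_s\|^2\,ds .
\end{equation}
We will show that $\int_0^1\langle D^a_t,D^b_t\rangle\,dt\to\Sigma_{ab}$ in probability.

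If $p^a_t$ is the density of $\sqrt tX^a+Z$, then
\[
D^a_t=t^{-1/2}\big(\nabla\log p^a_t-\nabla\log p^0_t\big)(\xi_t/\sqrt t).
\]
Apply Lemmas \ref{lem:score} and \ref{lem:compare} to $\sqrt tX^0$ and $\sqrt tX^a$. This replaces $\gamma$ by $\sqrt t\gamma$ and $\Delta_j$ by $t^{j/2}\Delta_j$. We obtain $D^a_t=g^a_t+e^a_t+r^a_t$, where
\[
g^a_t=\sum_{j=1}^d\frac{t^{(j-1)/2}}{(j-1)!}\,\Delta^a_j\big[H_{j-1}(w_t/\sqrt t)\big],\qquad
\sup_t\E_a\|e^a_t\|^2\to0,\qquad\sup_t\E_0\|r^a_t\|^2\to0 .
\]
Here $e^a_t$ is the rescaled projection error of the score of $p^a_t$, which is a function of $\xi_t$. All other errors are collected in $r^a_t$.

Consider first the main term. By orthogonality, the mean of $\int_0^1\langle g^a_t,g^b_t\rangle\,dt$ is the left side of \eqref{eq:gram}. We bound its fluctuation by contractions, as in central limit theorems for Gaussian chaos \cite{NP}. By the product formula for Hermite polynomials, the nonconstant part of $\langle g^a_t,g^b_t\rangle$ is a bounded combination of terms $\langle\Delta^a_j\circ\Delta^b_l,H_k(w_t/\sqrt t)\rangle$ with $k\ge1$. At least one pair of indices is contracted, because of the inner product, and at least one of the two tensors keeps a free index. By Lemmas \ref{lem:contract} and \ref{lem:appell}(c), each term is $O(\gamma^2)$ in $L^2$, uniformly in $t$. So, in probability,
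\begin{equation}\label{eq:bracket}
\int_0^1\langle g^a_t,g^b_t\rangle\,dt\to\Sigma_{ab}.
\end{equation}

The error $e^a_t$ is controlled only under hypothesis $a$. To transfer the bound, let $\tau$ be the first time that $\Lambda^a_t\le\varepsilon$, or $1$ if there is none. Then
\[
\E_0\int_0^\tau\|e^a_t\|^2dt\le\frac1\varepsilon\int_0^1\E_0\big[\Lambda^a_t\|e^a_t\|^2\big]dt=\frac1\varepsilon\int_0^1\E_a\|e^a_t\|^2dt .
\]
Let $\varepsilon\to0$ so slowly that the right side tends to zero. Then $\int_0^\tau\|D^a_t\|^2dt$ is bounded in probability under hypothesis $0$. By \eqref{eq:ito}, so is $\log\Lambda^a_\tau$. On the event $\tau<1$ we have $\log\Lambda^a_\tau=\log\varepsilon\to-\infty$, so this event has vanishing probability. Therefore $\int_0^1\|D^a_t-g^a_t\|^2dt\to0$ in probability, and \eqref{eq:bracket} holds with $D$ in place of $g$.

A continuous local martingale is a Brownian motion run at its quadratic variation. Hence, if its total variation process $\langle\cdot\rangle_1$ tends in probability to a constant $v$, its terminal value tends in law to $\mathcal N(0,v)$. Applying this to linear combinations of the stochastic integrals in \eqref{eq:ito} proves (a).

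\emph{Proof of (b).} Passing to a subsequence, let $\|h^1\|\to\eta\in[0,\infty]$. If $\eta<\infty$, part (a) gives
\[
\mathrm{TV}(f_0,f_1)=\E_0(1-\Lambda^1_1)_+\to2\Phi(\eta/2)-1 .
\]
If $\eta=\infty$, increase $\sigma$ until $\|h^1\|$ equals any prescribed large constant. This preserves \eqref{eq:regime} and can only decrease the total variation distance. So the original distance tends to one.

\emph{Proof of (c).} Again let $\|h^1\|\to\eta<\infty$. If $\eta=0$, every test has error $1/2+o(1)$, so assume $\eta>0$. Drop the superscript $1$ from $\Delta$ and $g$, take $Z=w_1$, and put
\[
R(y)=\sum_{j=1}^d\frac1{j!}\langle\Delta_j,A^{Y^0}_j(y)\rangle,\qquad
R_0=\sum_{j=1}^d\frac1{j!}\langle\Delta_j,H_j(Z)\rangle=\int_0^1\langle g_t,dw_t\rangle .
\]
By \eqref{eq:bracket}, $R_0$ tends in law to $\mathcal N(0,\eta^2)$. By Lemma \ref{lem:appell}(b), $R(Y^0)-R_0\to0$ in $L^2$.

For $R(Y^1)$, use \eqref{eq:change} to pass to the tensors $A_j^{Y^1}$. The terms with $i=0$ give $R_0+o(1)$. The terms with $i=j$ and a single block give $\sum_j\|\Delta_j\|^2/j!\to\eta^2$. Every other term contracts $\Delta_j$ with some $\Delta_l$, $l<j$, and is $O(\gamma^2)$ in $L^2$ by Lemmas \ref{lem:contract} and \ref{lem:appell}. Thus $R(Y^1)-R_0\to\eta^2$. Both errors of the test $R>\|h^1\|^2/2$ tend to $\Phi(-\eta/2)$, which is optimal by (b). \qed

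\subsection{Final details of the proof of Theorem \ref{thm:main}}

For (a), restrict both fields to $Q_N$, so that $n=KN$. Their cumulants agree below order $d$. At order $d$, the difference of the cumulants equals the difference of the moments. By stationarity,
\begin{equation}\label{eq:count}
\frac{\|\kappa_d(S^{\tilde\omega})-\kappa_d(S^\omega)\|^2}{d!\,N}
=\frac1{d!}\sum_{\mathbf t}\frac{N_{\mathbf t}}N\,\|M^d_{\tilde\omega}(\mathbf t)-M^d_\omega(\mathbf t)\|^2 ,
\end{equation}
where $N_{\mathbf t}$ counts the translates of $\{0,t_2,\dots,t_d\}$ inside $Q_N$. We have $N_{\mathbf t}\le N$ and $N_{\mathbf t}/N\to1$.

The left side of \eqref{eq:count} is bounded. This is clear for $d=1$, and follows from \eqref{eq:smooth} and Lemma \ref{lem:appell}(c) for $d\ge2$. By Fatou's lemma $\K^d_{\omega,\tilde\omega}$ is finite, and by dominated convergence \eqref{eq:count} tends to it.

Along a subsequence on which $\lambda^d_N$ is bounded, \eqref{eq:regime} holds and $\|h^1\|^2=\lambda^d_N\K^d_{\omega,\tilde\omega}+o(1)$. The least error is $(1-\mathrm{TV})/2$, so Theorem \ref{thm:general}(b) gives \eqref{eq:error}. If $\lambda^d_N\to\infty$, add noise to bring it down to an arbitrarily large constant. This shows that the error tends to zero.

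For necessity in (b), note that $\MSE^*$ is at least $\rho(\omega,\tilde\omega)^2/4$ times the least testing error between $\omega$ and $\tilde\omega$. If $\bar d<\infty$, apply (a) to a pair that attains $\bar d$. If $\bar d=\infty$ and $N\le\sigma^{2k}$, take a pair with $\rho>0$ and $d_{\omega,\tilde\omega}>k$. Theorem \ref{thm:general}(b) applies with $d=k$ and $h^1=0$.

For sufficiency, fix an entry of an autocorrelation of order $k\le\bar d$. It is the mean of a monomial in $S^\omega$. The corresponding entry of $\sigma^kH_k(Y/\sigma)$ estimates it without bias. Average this estimator over all translates inside $Q_N$. Each coordinate of $Y$ occurs in at most $k$ terms, so the gradient of the average has mean square $O(\sigma^{2k-2}/N)$. Since $C_P(Y)=O(\sigma^2)$, the variance is $O(1/\lambda^k_N)$, uniformly on $\A$.

Given $\varepsilon>0$, the pairs with $\rho\ge\varepsilon$ form a compact set. Each such pair is separated by one of these entries, which are continuous in $\omega$. So finitely many entries separate all such pairs by a positive margin. Fitting those entries by least squares gives $\limsup\MSE^*\le\varepsilon^2$. \qed

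\subsection{Proof of Proposition \ref{prop:coupling}}

We adapt the martingale and coupling method of \cite{CCKR}. Let $s^2=8/\alpha$, and let $f$ be smooth and compactly supported. Put $F(v)=\E f(v+sZ)$ and $g_u(v)=\E\|\nabla_uf(v+sZ)\|^2$, where $\nabla_u$ is the gradient in the coordinates of site $u$.

Suppose that $v$ and $v'$ differ only on a set of sites $D$, and let $\ell=\|v-v'\|$. For $v''$ on the segment between them, the density of $v''+sZ$ with respect to $v+sZ$ has second moment at most $e^{\ell^2/s^2}$. Integrating along the segment and using Cauchy--Schwarz,
\[
|F(v)-F(v')|^2\le\ell^2e^{\ell^2/s^2}\sum_{u\in D}g_u(v).
\]
Let $b_{tu}=(1+|t-u|)^{-q-1}$. In the coupling at site $t$ we have $\ell^2\le4\tau$, and therefore
\[
|F(V)-F(V')|\le\Big(4\tau e^{\alpha\tau/2}(1+\tau)^{q+1}\Big)^{1/2}\Big(\sum_ub_{tu}\,g_u(V)\Big)^{1/2}.
\]
The first factor has bounded second moment. Let $m_t(U_{\le t})=\E[F(V)\mid U_{\le t}]$. Taking expectations in the coupling and using Cauchy--Schwarz again,
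\[
|m_t(U_{\le t})-m_t(U'_{\le t})|^2\le C\sum_ub_{tu}\,\E[g_u(V)\mid U_{\le t}].
\]
Let $U'_{\le t}$ be obtained by redrawing $U_t$ given $U_{<t}$. The mean of the left side is then twice the variance of the $t$-th martingale increment. Since $\sum_tb_{tu}$ is bounded, summing over $t$ gives $\Var F(V)\le C\,\E\|\nabla f(V+sZ)\|^2$. The Gaussian Poincar\'e inequality bounds $\E\Var(f(V+sZ)\mid V)$ by $s^2$ times the same expectation. Adding the two bounds completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:markov}}

The argument is related to spectral learning of hidden Markov models \cite{HKZ} and to the use of triple correlations in scenery reconstruction \cite{FTY}. Put $v(g)=Pgx$, and let $\mu$ be the stationary law. If $v$ is constant, the first two moments force $\tilde v$ to be the same constant. So assume that $v$ is not constant.

\emph{Parts (a) and (b).} Let $\Pi^*$ be the time reversal of $\Pi$. Suppose that each of the families $\{\one,(\Pi^*)^tv_i\}$ and $\{\one,\Pi^tv_i\}$, with $t\ge0$ and $i\le K$, spans $\R^\Theta$. Choose a basis $(\alpha_a)$ from the first and a basis $(\beta_b)$ from the second. For $z\in\R$ and $y\in\R^K$, form the matrix
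\[
\mathsf H_{ab}=\sum_g\mu(g)\,\alpha_a(g)\,\big(z+\langle y,v(g)\rangle\big)\,\beta_b(g).
\]
By the Markov property,
\begin{equation}\label{eq:markov}
\big\langle(\Pi^*)^sv_i,\;v_l\,\Pi^tv_j\big\rangle_\mu=\E[S_{-s,i}\,S_{0,l}\,S_{t,j}].
\end{equation}
So $\mathsf H$ is determined by the autocorrelations up to order three. Its determinant is a nonzero constant times $\prod_g(z+\langle y,v(g)\rangle)$. The same choice of lags for $(\tilde x,\tilde\Pi)$ gives the same matrix, whose determinant is also a constant times $\prod_g(z+\langle y,\tilde v(g)\rangle)$. Unique factorization yields $P\Theta\tilde x=P\Theta x$.

It remains to show that the spanning condition is generic. Let $\mathcal H$ be the space of complex row vectors with sum zero. If $\{\one,\Pi^tv_i\}$ does not span, its annihilator is a nonzero invariant subspace of $\mathcal H$. So $\Pi$ has a left eigenvector in
\[
\mathcal N=\Big\{\phi\in\mathcal H:\sum_g\phi(g)v(g)=0\Big\},
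\]
which is a proper subspace of $\mathcal H$.

When $P=I$, enlarge $\mathcal N$ to the cone of all $\phi\in\mathcal H$ for which $\sum_g\phi(g)g$ is singular on the orthogonal complement of the fixed vectors. This cone does not depend on $x$. It is still proper, because it omits the point mass at the identity minus the uniform distribution.

In both cases, the endomorphisms of $\mathcal H$ with an eigenvector in $\mathcal N$ form an algebraic set, by projective elimination. This set is proper: choose distinct eigenvalues and an eigenbasis outside $\mathcal N$. Restriction to $\mathcal H$ is an affine surjection from $\{\Pi:\Pi\one=\one\}$ onto the real endomorphisms of $\mathcal H$. So the exceptional $\Pi$ lie in a closed null set. Time reversal is a diffeomorphism of the positive transition matrices, so the same holds for the condition on $\Pi^*$. This proves (a). Part (b) follows with Proposition \ref{prop:coupling} and Theorem \ref{thm:main}.

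\emph{Part (c).} Now $\Pi^*=\Pi$. Suppose that $\mathcal D=\mathrm{span}\{\one,\Pi^tv_i\}$ is dense in $L^2(\mu)$, and that a competitor has the same autocorrelations up to order four. By the first two orders, the map $\one\mapsto\one$, $\Pi^tv_i\mapsto\tilde\Pi^t\tilde v_i$ extends to an isometry $T$ of $L^2(\mu)$ into $L^2(\tilde\mu)$. By \eqref{eq:markov} and its analogue with $v_l^2$ in the middle, for all $f,f'\in L^2(\mu)$,
\[
\langle Tf',\tilde v_l\,Tf\rangle_{\tilde\mu}=\langle f',v_lf\rangle_\mu,\qquad
\|\tilde v_l\,Tf\|_{L^2(\tilde\mu)}=\|v_lf\|_{L^2(\mu)} .
\]
Expanding the square shows that $\tilde v_l\,Tf-T(v_lf)$ has norm zero. So $T$ sends each polynomial in $v$ to the same polynomial in $\tilde v$. The bounded vectors $v(G_0)$ and $\tilde v(\tilde G_0)$ thus have the same moments, the same law and the same support. These supports are $P\Theta x$ and $P\Theta\tilde x$.

For genericity, fix a continuous $f$ and $\varepsilon>0$. The set of $J$ for which $f$ is at distance less than $\varepsilon$ from $\mathcal D$, in $L^2$ of Haar measure, is open. To see that it is dense, use Stone--Weierstrass to approximate $J/(\mu\otimes\mu)-1$ uniformly by a symmetric kernel in $F\otimes F$. Here $F$ is a finite-dimensional space of continuous functions of mean zero under $\mu$. Enlarge $F$ to contain the centered versions of $f$ and of a nonconstant $v_i$. An arbitrarily small symmetric perturbation of the kernel makes the centered $v_i$ a cyclic vector on $F$. The marginal is still $\mu$, and now $f\in\mathcal D$. Intersecting over a countable dense set of $f$ and rational $\varepsilon$ gives the residual set. \qed

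\end{document}
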